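\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand\rank{\operatorname{rank}}
\newcommand\corank{\operatorname{corank}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\one{\mathbf{1}}
\newcommand\dtv{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Rank Distribution for Sandpile Groups of Random Directed Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhargava, DePascale and Koenig determined, up to an error $O(\exp(-cn/p^2))$, the distribution of the $p$-rank of the sandpile group of a random directed bipartite graph with constant edge probability and sides of sizes $n$ and $\lfloor\alpha n\rfloor$, where $1/p<\alpha\le 1$. We give a short proof of their theorem, with constants that do not depend on the prime $p$. The rows of the Laplacian are replaced by uniform rows one at a time. Every replacement is justified by the same rank estimate, which comes from one pass of Gaussian elimination. Under the same hypotheses, the proof allows any fixed matrix with zero row sums to be added to the Laplacian.
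\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a directed graph on $N$ vertices whose Laplacian $M$ is normalized to have zero row sums. The sandpile group of $G$ is
\[
\Gamma(G)=\Z_0^N/M^{T}\Z^N,
\]
where $\Z_0^N$ consists of the integer vectors whose coordinates add up to zero. If $M/p$ is the reduction of $M$ modulo a prime $p$, then the $p$-rank $\dim_{\F_p}\Gamma(G)/p\Gamma(G)$ equals $\corank(M/p)-1$.

For many random graphs the Sylow $p$-subgroup of $\Gamma(G)$ has a limiting law of Cohen--Lenstra type. This was proved by Wood \cite{W} for Erd\H{o}s--R\'enyi graphs, by Koplewitz \cite{K2} for their directed version (see also Nguyen and Wood \cite{NW}), and by M\'esz\'aros \cite{Mes} for regular graphs.

For bipartite graphs the answer depends on the ratio $\alpha\le1$ of the two sides. Koplewitz \cite{K1} showed, in the undirected case, that the expected $p$-rank grows linearly when $\alpha<1/p$ and stays bounded when $1/p<\alpha<1$. In the directed case, Bhargava, DePascale and Koenig \cite{BDK} found the distribution of the $p$-rank for $1/p<\alpha\le 1$, with an exponential error term. More recently Singhal \cite{S} found the limiting law of the whole Sylow $p$-subgroup in this range, for fixed $p$. He computes moments on a set of typical graphs and then applies Wood's theorem that the moments determine the limit.

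The purpose of this paper is to give a simpler proof of the theorem of \cite{BDK}, including its error term. Fix $0<q<1$ and $0<\alpha\le 1$. The vertex set $V$ is the disjoint union of two \emph{sides} $V_1$ and $V_2$, with
\[
|V_1|=n,\qquad \alpha n-1\le |V_2|\le n.
\]
The model of \cite{BDK} is $|V_2|=\lfloor\alpha n\rfloor$. For each ordered pair $(i,j)$ of vertices on opposite sides, let $\xi_{ij}$ be $1$ with probability $q$ and $0$ otherwise, all independently. The Laplacian has $M_{ij}=\xi_{ij}$ for these pairs, $M_{ii}=-\sum_j\xi_{ij}$, and zeros elsewhere. Its rows are independent random vectors.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $q$ and $\alpha$, such that for every $n\ge1$, every prime $p>1/\alpha$ and every integer $k\ge 0$,
\[
\left|\P(\corank(M/p)=1+k)-\frac{1}{p^{k^2+k}}\,\frac{\prod_{i=k+2}^\infty(1-p^{-i})}{\prod_{i=1}^{k}(1-p^{-i})}\right|\le C\exp(-cn/p^2).
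\]
The same bound holds with $M/p+F$ in place of $M/p$, for any fixed matrix $F$ over $\F_p$ with zero row sums.
\end{theorem}

The error tends to zero throughout the range $p=o(\sqrt n)$ considered in \cite{BDK}. The matrix $F$ costs nothing in the proof, and it lets us treat the original and the modified rows alike. It also explains why the answer agrees with the one for directed Erd\H{o}s--R\'enyi graphs. If we split the vertices of such a graph into two halves and condition on the edges inside each half, its Laplacian modulo $p$ takes the form $M/p+F$ with $\alpha=1$.

The proof in \cite{BDK} exposes the rows in order. It needs one rank estimate for the first $n$ rows, a second for all but the last few rows, and a third to exclude sparse normal vectors. It then follows the rank through the remaining rows. We show instead that making one row uniform barely changes the law of the rank, and we do this for every row. Only an estimate of the third kind is then needed, and we obtain it from a greedy choice of pivots that treats both sides in the same way.

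Several of the ideas are borrowed. The replacement method is Lindeberg's \cite{Lin}, and its use for random matrices is familiar from Tao and Vu \cite{TV}. Lvov \cite{Lv} applied it to cokernels of matrices with i.i.d.\ entries over finite local rings, and Sehrawat \cite[\S18]{Se} uses it for matrices with independent entries over finite fields. Lemma~\ref{lem:row} combines Odlyzko's bound \cite{O} with a standard Fourier estimate; compare \cite{Map,LMN,BDK}. From \cite{K1,BDK} we take the insight that $\alpha>1/p$ lets one side compensate for the vanishing diagonal entries of the other. The union bound over supports in Proposition~\ref{prop:nonsparse} is as in \cite{BDK}. Our contribution is the pivoting argument of Proposition~\ref{prop:pivot} and its use to carry out the replacement for this Laplacian, uniformly in $p$. The only results used without proof are Hoeffding's inequality and the rank distribution of a uniform matrix.

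\subsection{Notation}
From now on all matrices and vectors are over $\F_p$, and $X=M/p+F$. Put $N=|V|\le 2n$, let $\one\in\F_p^V$ be the all-ones vector, and let $H=\one^\perp$. Thus $\dim H=N-1$ and every row of $X$ lies in $H$. We write $B_{I,J}$ for the submatrix of $B$ with rows $I$ and columns $J$, and $\dtv$ for the total variation distance between the laws of two random variables.

Let $p_0$ be the least prime greater than $1/\alpha$, and set
\[
\theta=\max(q,1-q),\qquad \lambda=\exp\big(-8q(1-q)/p^2\big),\qquad \gamma=(\alpha-1/p_0)/7 .
\]
The constant $c>0$ may change from line to line. It and all implied constants depend only on $q$ and $\alpha$; in particular they do not depend on $p$ or $F$. When $n/p^2$ is bounded, Theorem~\ref{thm:main} holds by taking $C$ large. So we assume throughout that $n/p^2$ exceeds a large constant. In particular $\gamma n\ge1$ and $\lambda^{\gamma n}\le\gamma$, and
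\begin{equation}\label{eq:room}
|V_1|,|V_2|\ \ge\ (1/p+7\gamma)n-1\ \ge\ (1/p+6\gamma)n .
\end{equation}

\subsection{Structure of Paper}
Section~\ref{sec:full} contains the rank estimate. In Section~\ref{sec:replace} we use it to bound the effect of replacing one row. In Section~\ref{sec:proof} we add up these effects to prove Theorem~\ref{thm:main}.

\section{Full rank of submatrices}\label{sec:full}

The aim of this section is to show that the columns of $X$ indexed by one side are linearly independent with high probability, even after we delete a few rows and include the corresponding columns. We begin with an estimate for a single Bernoulli vector, which will be used again in Section~\ref{sec:replace}.

\begin{lemma}\label{lem:row}
Let $A$ be a $d\times\ell$ matrix such that $yA$ has at least $s\ge1$ nonzero entries for every nonzero $y\in\F_p^d$. Let $x\in\F_p^\ell$ have independent entries, equal to $1$ with probability $q$ and to $0$ otherwise. Then for every $b\in\F_p^d$,
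\[
\big|\P(Ax=b)-p^{-d}\big|\le\min(\lambda^s,\theta^d).
\]
\end{lemma}

\begin{proof}
Write $e_p(a)=\exp(2\pi i a/p)$. By orthogonality of characters,
\[
\P(Ax=b)=p^{-d}\sum_{y\in\F_p^d}e_p(-y\cdot b)\prod_{j=1}^{\ell}\big(1-q+q\,e_p((yA)_j)\big).
\]
For $a\not\equiv0 \pmod p$ we have $|\sin(\pi a/p)|\ge 2/p$, so
\[
|1-q+q\,e_p(a)|^2=1-4q(1-q)\sin^2(\pi a/p)\le\lambda^2 .
\]
Hence every summand with $y\neq0$ has modulus at most $\lambda^s$, which gives the first bound.

For the second, note that $A$ has $d$ linearly independent columns. Once the other coordinates of $x$ are fixed, at most one value of the corresponding $d$ coordinates solves $Ax=b$. So $\P(Ax=b)$ lies in $[0,\theta^d]$. So does $p^{-d}$, because $\theta\ge1/2$.
\end{proof}

\begin{proposition}\label{prop:pivot}
Let $U$ be either side, and let $S\subseteq V$ be a fixed set with $|S|\le\gamma n$. With probability $1-O(\exp(-cn))$, the columns of $B=X_{V\setminus S,\,U\cup S}$ are linearly independent.
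\end{proposition}

\begin{proof}
Let $U'$ be the other side. Reveal the columns of $B$ one at a time, first those in $S\cap U'$ and then those in $U$. Conditionally on the columns before it, column $j$ has independent entries, since the rows of $B$ are independent. These entries satisfy two bounds under the same conditioning.
\begin{enumerate}
\item[(a)] \emph{If $i\notin S$ is on the side opposite $j$, then $B_{ij}$ takes each value with probability at most $\theta$.} Indeed $B_{ij}=\xi_{ij}+F_{ij}$, and $\xi_{ij}$ occurs elsewhere only in $X_{ii}$. If $j\in U'$, then column $i$ comes after column $j$. If $j\in U$, then $i$ is not a column of $B$ at all.
\item[(b)] \emph{If $j\in U\setminus S$, then $B_{jj}$ takes each value with probability at most $1/p+\gamma$.} Indeed $B_{jj}$ contains the sum $-\sum_{w\in U'\setminus S}\xi_{jw}$, whose terms occur in no other entry of $B$. There are at least $\gamma n$ terms by \eqref{eq:room}, so Lemma~\ref{lem:row} with $A=(1,\dots,1)$ gives the bound $1/p+\lambda^{\gamma n}\le1/p+\gamma$.
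\end{enumerate}

As the columns arrive we grow an invertible submatrix $B_{I,J}$, starting from $I=J=\emptyset$. At the turn of column $j$, call a row $i$ of $B$ \emph{free} if $i\notin I$, and call a free row a \emph{pivot} if $B_{I\cup\{i\},J\cup\{j\}}$ is invertible. The determinant of this matrix is an affine function of $B_{ij}$ with slope $\pm\det B_{I,J}\ne0$. So once the earlier columns and $B_{I,\{j\}}$ are known, each free row $i$ is a pivot for all but one value of $B_{ij}$.

Column $j$ chooses row $j$ if that row is a pivot, and otherwise chooses the first pivot on the side opposite $j$. We add the chosen row to $I$ and add $j$ to $J$. If no choice is possible, the column is \emph{skipped}. It suffices to show that, with the stated probability, no column is skipped.

Say that column $j$ \emph{misses} if row $j$ is free at its turn but is not a pivot. Only columns in $U\setminus S$ can miss, and by (b) each does so with conditional probability at most $1/p+\gamma$. The number of misses is therefore stochastically dominated by a binomial variable $Q$ with parameters $n$ and $1/p+\gamma$. Hoeffding's inequality \cite{H} states that $\P(Q\ge\E Q+\gamma n)\le\exp(-2\gamma^2n)$. Also, by (a), a column with at least $\gamma n$ free rows on the opposite side is skipped with conditional probability at most $\theta^{\gamma n}$. So, outside an event of probability $\exp(-2\gamma^2n)+2n\theta^{\gamma n}=O(\exp(-cn))$, both of the following hold:
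\begin{enumerate}
\item[(i)] at most $(1/p+2\gamma)n$ columns miss;
\item[(ii)] no column is skipped while at least $\gamma n$ rows on the opposite side are free.
\end{enumerate}

Assume (i) and (ii). A column $j$ makes an off-diagonal choice only if $j\in S$, or row $j$ was already chosen by a column in $S\cap U'$, or $j$ misses. Hence there are at most $2|S|+(1/p+2\gamma)n$ off-diagonal choices. Diagonal choices lie in $U$, and none is made before the columns of $U$ begin. So at the turn of any column, all rows of $I$ on the opposite side were off-diagonal choices. By \eqref{eq:room}, the number of free rows on that side is at least
\[
(1/p+6\gamma)n-|S|-\big(2|S|+(1/p+2\gamma)n\big)\ge\gamma n .
\]
By (ii), the column is not skipped.
\end{proof}

\section{Row replacement}\label{sec:replace}

We now make the rows of $X$ uniform one by one. Label the vertices $1,\dots,N$, and let $Z_1,\dots,Z_N$ be uniform in $H$, independent of each other and of $M$. Let $X^{(t)}$ be obtained from $X$ by adding $Z_i$ to row $i$ for each $i\le t$. Then $X^{(0)}=X$, the rows of $X^{(t)}$ are independent, and its first $t$ rows are uniform in $H$.

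\begin{proposition}[Row replacement]\label{prop:replace}
For $1\le t\le N$,
\[
\dtv\big(\rank X^{(t-1)},\rank X^{(t)}\big)=O\big(\theta^{t/2}\exp(-cn/p^2)+\exp(-cn)\big).
\]
\end{proposition}

This will follow from Lemma~\ref{lem:row} once we know that the normal vectors to the other rows have large support on both sides.

\begin{proposition}[Supports of normal vectors]\label{prop:nonsparse}
There is $\delta>0$, depending only on $q$ and $\alpha$, such that the following holds with $s=\lfloor\delta n\rfloor$. Let $E\subseteq V$ be a fixed set with $|E|\le s$. With probability $1-O(\exp(-cn))$, every nonzero vector orthogonal to the rows of $X$ outside $E$ has more than $s$ nonzero coordinates on each side.
\end{proposition}

\begin{proof}
Take $\delta\le\gamma/2$. Suppose that such a vector has at most $s$ nonzero coordinates on the side opposite $U$, and let $T$ be an $s$-element subset of that side containing them. The vector is supported on $U\cup T$, so the conclusion of Proposition~\ref{prop:pivot} fails for $U$ and $S=E\cup T$. There are at most $2\binom ns\le2(e/\delta)^{\delta n}$ pairs $(U,T)$. Since $(e/\delta)^\delta\to1$ as $\delta\to0$, a union bound proves the claim when $\delta$ is small enough.
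\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replace}]
The matrices $X^{(t-1)}$ and $X^{(t)}$ differ only in row $t$. Put $h=\min(t,s)-1$ and delete the first $h$ rows from both. These rows are uniform in $H$ and independent of the others. Restoring one of them to a matrix of rank $r$ raises the rank with probability $1-p^{r-(N-1)}$, which depends only on $r$. Thus the two full ranks arise from the two shortened ranks through the same Markov kernel. A Markov kernel cannot increase $\dtv$, so it suffices to compare the shortened ranks.

Let $W\subseteq H$ be the span of the $N-1-h$ common rows outside $E=\{1,\dots,h\}\cup\{t\}$. Its codimension $d$ in $H$ is at least $h$. Each shortened matrix has rank $\dim W$ if its row $t$ lies in $W$, and rank $\dim W+1$ otherwise. In $X^{(t)}$ this row is uniform, so given $W$ it lies in $W$ with probability $p^{-d}$. In $X^{(t-1)}$ it is the $t$-th row $Y$ of $X$, which is independent of $W$. Therefore
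\begin{equation}\label{eq:step}
\dtv\big(\rank X^{(t-1)},\rank X^{(t)}\big)\le\E\,\big|\P(Y\in W\mid W)-p^{-d}\big| .
\end{equation}

Given $Z_1,\dots,Z_{t-1}$, the matrix $X^{(t-1)}$ has the form $M/p+F'$ with $F'$ fixed and of zero row sums. By Proposition~\ref{prop:nonsparse}, with probability $1-O(\exp(-cn))$ every nonzero vector in $W^\perp$ has more than $s$ nonzero coordinates on each side. Fix such a $W$.

The space $W^\perp$ has dimension $d+1$ and contains $\one$, so it has a basis $\one,v_1,\dots,v_d$ in which each $v_i$ vanishes at coordinate $t$. Since $Y\cdot\one=0$, we have $Y\in W$ exactly when $Y\cdot v_i=0$ for all $i$. The diagonal entry of $Y$ does not occur in these equations. They therefore read $Ax=b$, where $x=(\xi_{tj})_j$, the rows of $A$ are the restrictions of $v_1,\dots,v_d$ to the side opposite $t$, and $b_i=-\sum_jF_{tj}(v_i)_j$. By the choice of $W$, Lemma~\ref{lem:row} applies and gives
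\[
\big|\P(Y\in W\mid W)-p^{-d}\big|\le\min(\lambda^s,\theta^h)\le\lambda^{s/2}\theta^{h/2}.
\]
The right side is $O(\theta^{t/2}\exp(-cn/p^2))$ if $t\le s$, and $O(\exp(-cn))$ if $t>s$. Substituting in \eqref{eq:step} completes the proof.
\end{proof}

The only purpose of deleting $h$ rows is to gain the factor $\theta^{t/2}$. It saves a factor of $N$ in the sum below, which matters when $p$ is close to $\sqrt n$. For fixed $p$ one can take $h=0$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Summing Proposition~\ref{prop:replace} over $t$ gives
\[
\dtv\big(\rank X,\rank X^{(N)}\big)=O\Big(\exp(-cn/p^2)\sum_{t\ge1}\theta^{t/2}+N\exp(-cn)\Big)=O(\exp(-cn/p^2)).
\]
The rows of $X^{(N)}$ are independent and uniform in $H$. Its columns add up to zero, so removing the last column preserves the rank, and what remains is a uniform $N\times(N-1)$ matrix over $\F_p$.

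Fulman and Goldstein \cite[Theorem 1.1]{FG} show the following for a uniform $a\times(a+u)$ matrix $R$ over $\F_p$, where $a\ge1$ and $u\ge0$. The law of $a-\rank R$ is within total variation distance $3p^{-(a+u+1)}$ of the law that gives each $k\ge0$ the mass
\[
\frac{1}{p^{k(k+u)}}\,\frac{\prod_{i=k+1}^\infty(1-p^{-i})}{\prod_{i=1}^{k+u}(1-p^{-i})}.
\]
Apply this to the transpose of our matrix, with $a=N-1$ and $u=1$. Then $a-\rank R=\corank X^{(N)}-1$. After cancelling the factor $1-p^{-k-1}$ we obtain, for every $k\ge0$,
\[
\P(\corank X=1+k)=\frac{1}{p^{k^2+k}}\,\frac{\prod_{i=k+2}^\infty(1-p^{-i})}{\prod_{i=1}^{k}(1-p^{-i})}+O(\exp(-cn/p^2)).
\]
This is the statement for $M/p+F$, and $F=0$ gives the statement for $M/p$.
\end{proof}

\end{document}
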